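# Sharp Identification of Aleatoric Uncertainty in the Causal Treatment Effect from a Random Subset of Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of the treatment effect (VTE) depends on the joint law of two potential outcomes that are never seen together. Covariate adjustment identifies it only under strong assumptions on the covariates that were recorded. We study the model of Altonji, Elder and Taber, in which the recorded covariates are a random subset of a larger collection, and we determine what this model reveals about the joint law. Nothing is assumed about the distribution of the covariates or about how the outcomes depend on them. We prove that one study, recording each covariate with probability $\rho$, matches an oracle who knows the law of all the covariates and, to any fixed average precision, the results of all studies at a rate $t<\rho$. The comparison is conditional on the status of a bounded number of covariates and is uniform in their total number. We also show that no stable, valid procedure improves on the oracle. This gives sharp bounds on the VTE and on the whole distribution of individual effects under unobserved confounding. When the potential outcomes admit nearly unbiased predictions from random subsets, the bounds collapse to a point, and $\rho$ need not be known.

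## 1 Introduction

An average treatment effect of zero may describe a treatment that does nothing, or one that helps half of the population and harms the rest. Xu and Mazaheri (2026) measure this aleatoric uncertainty by the *variance of the treatment effect* (VTE). They identify it under two conditions: given the recorded covariates, treatment is ignorable and the potential outcomes are uncorrelated. They also ask for higher moments under confounding.

Both conditions say that nothing important was left out. One unrecorded risk factor can confound the treatment and also make the potential outcomes dependent. A real study records only some of the relevant attributes, so we need to know what these reveal about the rest.

Altonji et al. (2005) proposed to regard the recorded covariates as a random sample of all covariates. This idea underlies widely used sensitivity analyses, but its formal theory concerns a treatment coefficient in models with linear indices. It does not say how much the sampling assumption identifies by itself, or whether it reaches quantities that involve both potential outcomes.

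We answer both questions. As a benchmark, imagine an oracle who knows the joint law of all the covariates and sees the results of every study that might have been run, up to a small average error. Our main theorem says that **one study does as well as this oracle**. The covariates may be arbitrarily dependent, the outcomes may be arbitrary noisy functions of them, and some covariates may be dominant. The same procedure works in every such population, and a converse shows that the benchmark cannot be beaten.

The procedure recovers the distribution of a score that depends on all the covariates, including the unrecorded ones. The sharp bounds are the classical conditional bounds, computed given this score. When the score determines the outcomes, we obtain their joint law without assuming anything about their dependence given the recorded covariates.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the identification results, Section 5 constructs the procedure, and Section 6 gives examples. Proofs are in the appendix.

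## 2 Related Works

**Distribution of treatment effects.** Xu and Mazaheri (2026) and Kawakami and Tian (2025) identify moments of the effect under assumptions that link the potential outcomes. Without such assumptions one obtains bounds (Heckman et al., 1997; Fan and Park, 2010), which covariates tighten through conditional optimal transport (Ji et al., 2023; Lin et al., 2026). Those bounds use no information on how the covariates were selected. We show that such information can shrink them to a point.

**Randomly recorded covariates.** The closest work is that of Altonji et al. (2005, 2019), and the independent inclusion model below is taken from the latter paper. They study a treatment coefficient under index structure and restrictions on covariate dependence; see also Oster (2019). Diegert et al. (2026) use covariate sampling to compare sensitivity parameters in linear regression and do not address identification. Loh and Vansteelandt (2021) suggest deleting recorded confounders and extrapolating the adjusted effect, a method that they describe as heuristic. We also work with subsets of the recorded covariates, and we establish the limit of what such methods can achieve.

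**Proxies and latent factors.** Factor models can identify the joint law of potential outcomes (Carneiro et al., 2003), and proxies can remove hidden confounding (Miao et al., 2018). Both require conditional independence among designated measurements, which we do not. We borrow the term *bridge* from the proximal literature.

**Tools.** Our nested polynomial filters are modelled on amplitude amplification (Brassard et al., 2002) and its recursive use by Aaronson and Ambainis (2005). Kong and Valiant (2018) use polynomials in a covariance operator to estimate explained variance without learning a predictor. The construction of the score is an energy increment argument, as in regularity and multicalibration theorems (Trevisan et al., 2009; Gowers, 2010; Hébert-Johnson et al., 2018). Our treatment of dominant covariates adapts Friedgut's (1998) junta argument and the device of revealing a random number of extra variables (Montanari, 2008).

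## 3 Problem Setting

A unit has covariates $X=(X_1,\dots,X_N)$ in standard Borel spaces, a treatment $A\in\{0,1\}$, and potential outcomes $Y^{(0)},Y^{(1)}\in[-1,1]$. The outcome is $Y=Y^{(A)}$. We write $P$ for the joint law and $P^X$ for the law of $X$. For $C\subseteq[N]$, $P_C$ is the law of $(X_C,A,Y)$. The notation $T\sim t$ means that $T\subseteq[N]$ contains each index independently with probability $t$, called its *rate*.

**Target.** Let $\nu_P$ be the law of $(Y^{(0)},Y^{(1)})$. We compare such laws in the Wasserstein distance $W_1$ for the $\ell_1$ metric. The quantity
$$\mathrm{VTE}=\operatorname{Var}\big[Y^{(1)}-Y^{(0)}\big]$$
is $8$-Lipschitz in $\nu_P$. The average effect and each higher moment are also Lipschitz, so results on $\nu_P$ cover all of them.

**Assumption 1 (Assignment).** For known constants $0\le\underline e\le\bar e\le1$,
$$\underline e\le P\big(A=1\mid X,Y^{(0)},Y^{(1)}\big)\le\bar e .$$

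Let $\mathcal M$ be the class of such laws. Randomized trials have $\underline e=\bar e$, and the choice $(0,1)$ assumes nothing. Ignorability given the *full* vector $X$, with a propensity score in $[\eta,1-\eta]$, gives the choice $(\eta,1-\eta)$.

**Assumption 2 (Random recording).** The study observes $P_S$. The set $S$ contains each $i$ independently with probability $\rho_i$, and it is drawn once for the whole study.

**Motivating Example.** Consider a randomized trial with independent random signs $X_i$, large $N$, and $\rho_i=0.1$:
$$\text{Case 1: } Y^{(0)}=Y^{(1)}=\operatorname{sign}\Big(\sum_iX_i\Big),\qquad \text{Case 2: } Y^{(0)}=Y^{(1)}=\prod_iX_i .$$
The VTE is zero in both cases.

In Case 1, the formula of Xu and Mazaheri applied to $X_S$ tends to $2-\frac4\pi\arcsin(0.1)\approx1.87$. The classical bounds given $X_S$ tend to $[0,\frac8\pi\arccos\sqrt{0.1}]\approx[0,3.18]$. Our procedure returns an arbitrarily short interval at zero.

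In Case 2, no incomplete study can exclude $Y^{(1)}=-Y^{(0)}$, so a valid answer must allow both $0$ and $4$. The task is to find the right answer in every population, without knowing its structure.

**Valid rules.** For two laws of $(X_C,A,Y)$, put
$$d(Q,Q')=\sup_b|\mathbb E_Qb-\mathbb E_{Q'}b|,$$
where $b(x_C,a,y)$ is measurable, bounded by one, and $1$-Lipschitz in $y$. A *rule* $\mathcal R$ maps such a law and an independent random seed to a set of laws on $[-1,1]^2$.

**Definition 1.** A rule is *$(\alpha,\zeta_0)$-valid* if, for every $P\in\mathcal M$, with probability at least $1-\alpha$ over $S$ and the seed,
$$\nu_P\in\mathcal R(Q)\quad\text{for all $Q$ with } d(Q,P_S)\le\zeta_0 .$$

The tolerance $\zeta_0$ excludes rules that rely on infinitely precise knowledge of $P_S$.

## 4 Identification

We first describe what no rule can exclude.

**Definition 2 (Oracle set).** For $B\subseteq J\subseteq[N]$, write $T_{J,B}=(T\setminus J)\cup B$ and define
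$$\mathcal I_{t,\zeta}(P;J,B)=\Big\{\nu_{P'}:\ P'\in\mathcal M,\ \ P'^X=P^X,\ \ \mathbb E_{T\sim t}\,d\big(P_{T_{J,B}},P'_{T_{J,B}}\big)\le\zeta\Big\}.$$

This set is convex and contains $\nu_P$. For $J=\emptyset$, it is the identified set of an oracle who knows $P^X$ and all studies of rate $t$, up to average error $\zeta$.

The set $J$ accounts for dominant covariates. If the outcome depends only on $X_1$, a study that misses $X_1$ cannot compete with one that has it. We therefore give the oracle the same members of $J$ as the study, taking $B=S\cap J$.

**Theorem 1.** *Let $\rho_i=t$ for all $i$, and let $\mathcal R$ be $(\alpha,\zeta_0)$-valid. The rule may be given $P^X$. For every $P\in\mathcal M$ and $J\subseteq[N]$, with probability at least*
$$1-K_\varepsilon\big(\zeta/\zeta_0+2^{|J|}\alpha\big),$$
*every element of $\mathcal I_{t,\zeta}(P;J,S\cap J)$ is within $\varepsilon$ of $\mathcal R(P_S)$. The constant $K_\varepsilon$ depends only on $\varepsilon$.*

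Our main result is that a single study attains this benchmark.

**Theorem 2.** *Fix $\underline e,\bar e$, rates $0<t<\rho_0\le1$, and $\zeta,\varepsilon\in(0,1)$. There is $\kappa>0$ such that, for every $\alpha>0$, there are $k\in\mathbb N$, $\zeta_0>0$ and rules $\widehat{\mathcal I}_r$, $r\in[\rho_0,1]$, with the following property.*

*Take any $N$, any $P\in\mathcal M$ and any $\rho_i\in[\rho_0,r]$. There is a set $J$ with $|J|\le k$, which may depend on the seed but not on $S$, such that with probability at least $1-\alpha$ the following hold for all $Q$ with $d(Q,P_S)\le\zeta_0$.*

1. *(Validity) $\nu_P\in\widehat{\mathcal I}_r(Q)$.*
2. *(Sharpness) If $\rho_i\ge(1-\kappa)r$ for all $i$, then every element of $\widehat{\mathcal I}_r(Q)$ is within $\varepsilon$ of $\mathcal I_{t,\zeta}(P;J,S\cap J)$.*

The rule knows neither $N$ nor anything about the unrecorded covariates. Its validity needs only bounds on the recording probabilities. If they all equal a known $\rho$, we take $r=\rho_0=\rho$ and any $t<\rho$.

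To compare the theorems, thin $S$ to a set $S'\sim t$ and run any $(\alpha',\zeta')$-valid competitor on $P_{S'}$. The oracle set grows when $B$ shrinks. Hence our set lies within $2\varepsilon$ of the competitor's set with probability at least
$$1-\alpha-K_\varepsilon(\zeta/\zeta'+2^k\alpha').$$
We may take $\zeta$ arbitrarily small and $t$ arbitrarily close to $\rho$. So a competitor with fixed tolerance and vanishing error probability cannot do better in any population, even with knowledge of $P^X$. This is the sense in which the bounds are sharp.

We next give a condition under which they collapse to a point.

**Definition 3 (Bridge).** The class $\mathcal B(t,M)$ consists of the functions
$$v(x)=\mathbb E_{T\sim t}\,b_T(x_T),\qquad |b_T|\le M .$$
We call the family $(b_T)$ a *bridge* for $v$.

A bridge predicts $v(x)$ without bias from a random subset of the coordinates of $x$. It may be very noisy, and the analyst need not know it.

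**Theorem 3.** *Let $0<\eta\le\underline e\le\bar e\le1-\eta$, $0<t_0<\rho_0\le1$, $M\ge1$ and $\delta\in(0,1)$. There are $k\in\mathbb N$ and an estimator $\hat\nu$, computed from $P_S$ and a seed, with the following property.*

*Suppose that $P\in\mathcal M$ and that all $\rho_i$ equal an unknown $\rho\ge\rho_0$. Suppose also that, for each $a$ and each $J$ with $|J|\le k$, some $v_a\in\mathcal B(t_0,M)$ has a bridge that does not use $X_J$ and satisfies $\|Y^{(a)}-v_a(X)\|_2\le\delta$. Then, with probability at least $1-\delta$,*
$$W_1(\hat\nu,\nu_P)\le14\,\delta/\sqrt\eta .$$

**Remark 1.** Imposing the two conditions of Xu and Mazaheri on the full vector $X$ does not help by itself. Given $P\in\mathcal M$, append to the $X_i$ uniform random shares whose sum modulo $4$ is $(Y^{(0)},Y^{(1)})$. The enlarged vector determines both outcomes, so both conditions hold for it. Yet every study with $S\ne[N]$ sees only added independent noise.

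## 5 Estimation

We now construct the rule of Theorem 2. We first build operators that preserve bridged functions while using very few covariates. They give the moments of a score. We then evaluate these moments from one study and turn them into bounds.

### 5.1 Preliminary

Fix $t<t_1<\bar\rho<\rho_0$. Inner products and norms are those of $L^2(P^X)$.

**Rounding.** Put $\varepsilon_1=\varepsilon/7$. Take a uniform grid on $[-1,1]$ with mesh $\vartheta\le\min(\varepsilon_1,\zeta)/2$. Round each potential outcome independently to a neighbouring grid point, using linear interpolation weights. The rounded law $\tilde P$ belongs to $\mathcal M$, and
$$W_1(\nu_P,\nu_{\tilde P})\le\varepsilon_1,\qquad d(P_C,\tilde P_C)\le\zeta/2. \tag{1}$$
The rounded pair $O=(A,Y)$ takes values in a finite set $\mathcal O$. Let $q_o(X)=\tilde P(O=o\mid X)$.

Let $\mathcal C$ be the polytope of laws $\pi$ of $(A,Y^{(0)},Y^{(1)})$ on the grid that satisfy
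$$\underline e\,\pi(y_0,y_1)\le\pi(1,y_0,y_1)\le\bar e\,\pi(y_0,y_1).$$
Let $\mathcal Q$ be the polytope of the laws of $O$ that they induce. Then $q(X)\in\mathcal Q$ almost surely.

**Views.** Let $\mathsf E_C$ be conditional expectation given $\mathcal F_C=\sigma(X_C)$. In the *view* $(U,B)$, where $U,B\subseteq[N]$, we replace $X_C$ by $X_{(C\cap U)\cup B}$ throughout, including in Definition 3. The constants in Propositions 1–3 do not depend on $N$, $P$ or the view.

**Chains.** Consider independent random sets $T,W_1,\dots,W_K$ whose rates sum to at most $\bar\rho$, with $T$ of rate at least $t$. A *chain* is a random number
$$\mathsf w=\big\langle1,\ \mathsf E_{C_1}\xi_1\,\mathsf E_{C_2}\xi_2\cdots\mathsf E_{C_n}\xi_n\big\rangle\in[0,1]. \tag{2}$$
Each $\xi_j$ is $1$ or some $q_o$, and each operator acts on everything to its right. Each $C_j$ is a union of some of the random sets. It includes $T$ and a *private* set $R_j$, one of the $W$'s, that occurs in no other position. The rate of each private set is drawn independently and uniformly from an interval $[0,u]$ with $u>0$. The other rates are constants.

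For a function $f$ of $X$ we have $\mathsf E_C(q_of)=\mathbb E[\mathbf 1\{O=o\}f\mid X_C]$. So if all $C_j\subseteq S$, the chain is determined by $P_S$. It is a probability computed along a sequence of units, each matched to the previous one on the covariates $C_j$.

### 5.2 Moments of the Score

Continuous functions of bridged functions again have approximate bridges, at an arbitrarily small increase in rate.

**Proposition 1.** *Let $0<s<s'<1$, let $M,\delta>0$, and let $\psi:\mathbb R^p\to\mathbb R$ be continuous. There is $M'$ such that $\psi(v_1,\dots,v_p)$ is within $\delta$ of $\mathcal B(s',M')$ for all $v_1,\dots,v_p\in\mathcal B(s,M)$.*

Define the polynomial $p_m$, of degree less than $m$, by
$$p_m(\sin^2\theta)=1-\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2 .$$
It satisfies
$$p_m(0)=0,\qquad 0\le p_m(x)\le1,\qquad x(1-p_m(x))\le m^{-2}\qquad(0\le x\le1). \tag{3}$$
Given rates $u_1,\dots,u_{D+1}$ and integers $m_1,\dots,m_D$, define recursively
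$$\Pi_D(C)=\mathbb E_R\,\mathsf E_{C\cup R},\qquad \Pi_{j-1}(C)=p_{m_j}\Big(\mathbb E_{V\sim u_j}\Pi_j(C\cup V)\Big),$$
where the rate of $R$ is uniform on $[0,u_{D+1}]$. We call $\Pi=\Pi_0$ an *amplifier*. All these operators are self-adjoint and lie between $0$ and $I$.

A power of an expectation is the expectation of a product of independent copies. Thus $\Pi(T)$ is a fixed linear combination of expectations of nonempty products $\mathsf E_{C_1}\cdots\mathsf E_{C_n}$. In each product, the rates of the sets other than $T$ sum to at most
$$\operatorname{cost}(\Pi)=\sum_{j=1}^{D}u_jm_1\cdots m_j+u_{D+1}m_1\cdots m_D .$$

**Proposition 2.** *Let $0<s<s'<1$ and $M,\delta,\beta>0$. There is an amplifier of cost at most $\beta$ such that*
$$\mathbb E_{T\sim s'}\|\Pi(T)v-v\|\le\delta\qquad\text{for all }v\in\mathcal B(s,M).$$

The cost can be small because degree $m_j\asymp u_j^{-1/2}$ suffices, so that $u_jm_j\to0$ as $u_j\to0$.

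**Proposition 3.** *Let $m\in\mathbb N$ and $\delta>0$. There are amplifiers $\Pi^1,\dots,\Pi^H$ and rates $s_h>t$, with $s_h+m\operatorname{cost}(\Pi^h)\le\bar\rho$, such that the following holds.*

*For every $P\in\mathcal M$ and every view, there are $\mathcal Q$-valued functions $g^h(X)$ and numbers $\delta_h$ with $H^{-1}\sum_h\delta_h\le\delta$. For $g=g^h$, all $0\le n\le m$ and all $o,o_1,\dots,o_n\in\mathcal O$, they satisfy*
$$\Big|\mathbb E_{T\sim s_h}\big\langle1,\Pi^h(T)q_{o_1}\cdots\Pi^h(T)q_{o_n}\big\rangle-\mathbb E[g_{o_1}\cdots g_{o_n}]\Big|\le\delta_h, \tag{4}$$
$$\big|\langle q_o-g_o,\ g_{o_1}\cdots g_{o_n}\rangle\big|\le\delta_h, \tag{5}$$
$$\big|\langle q_o-g_o,\ v\rangle\big|\le\delta_h\qquad\text{for all }v\in\mathcal B(t_1,1). \tag{6}$$

We call $g$ the *score*. By (4), its moments are close to linear combinations of means of chains. By (5) it is nearly calibrated, which will give validity. By (6), the oracle can hardly distinguish it from $q$, which will give sharpness.

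### 5.3 Estimator from a Single Study

Fix a chain and draw its rates. Let $\mathsf p$ be the resulting law of the *pattern* $\omega_i\in\{0,1\}^{K+1}$, which lists the random sets that contain $i$.

To simulate the chain inside $S$, give each $i\in S$, independently, the pattern $z\ne0$ with probability $\mathsf p(z)/r$, and the zero pattern otherwise. This is possible because $\bar\rho<r$. Indices outside $S$ get the zero pattern. For $B\subseteq S$, let $\Phi(S,B)$ be the mean of the simulated chain after $B$ is added to $T$. Define
$$\widehat\Phi_l=\min_{B\subseteq S,\ |B|\le n_l}\ \ \max_{B'\subseteq S,\ |B'|\le n_l}\Phi(S,B\cup B'). \tag{7}$$
The min–max has the effect of conditioning on the dominant recorded covariates without having to find them.

**Proposition 4.** *Fix finitely many chains and $\delta>0$. There are $L$ and $n_1\le\dots\le n_L$ such that the following holds for all $N$, $P$ and $\rho_0\le\rho_i\le r\le1$. There are nonrandom sets $J_l$ with $|J_l|\le n_l$ for which each of the chains satisfies*
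$$\frac1L\sum_{l=1}^L\mathbb E\big|\widehat\Phi_l-\overline\Phi_l\big|\le\delta .$$
*Here $\overline\Phi_l$ is the mean of the chain in the view $(U\setminus J_l,\ S\cap J_l)$, averaged over a set $U$ that contains each $i$ independently with probability $\rho_i/r$.*

When $\rho_i=r$ we have $U=[N]$. One study then evaluates chains that range over the whole collection, apart from $J_l\setminus S$.

**The bounds.** Let $\mathcal N$ be a finite $\varepsilon_1$-net, in the uniform norm, of the $1$-Lipschitz functions on $[-1,1]^2$ that vanish at the origin. For $c\in\mathcal N$ and $p\in\mathcal Q$, put
$$\Gamma_c(p)=\max\big\{\mathbb E_\pi c(Y^{(0)},Y^{(1)}):\ \pi\in\mathcal C,\ O\text{ has law }p\text{ under }\pi\big\}.$$
In a randomized trial this is an optimal transport value between the two arms. Choose a polynomial map $u_c:\mathcal Q\to\mathbb R^{\mathcal O}$ such that
$$\Gamma_c(p')\le u_c(p)\cdot p',\qquad u_c(p)\cdot p\le\Gamma_c(p)+\varepsilon_1\qquad(p,p'\in\mathcal Q). \tag{8}$$
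Such a map exists. By linear programming duality, $\Gamma_c$ is a minimum of finitely many linear functions. Averaging them with soft-minimum weights gives a continuous map that satisfies (8) with $\varepsilon_1/3$. Approximate it by a polynomial map within $\varepsilon_1/3$ and add $\varepsilon_1/3$ to each coordinate.

The seed is a uniform pair $(h,l)\in[H]\times[L]$. In the polynomial $G_c(p)=u_c(p)\cdot p$, replace each monomial by its combination of chain means from (4). Then replace each chain mean by (7), computed from the rounded input $Q$. Call the result $\widehat\Gamma_c$. The rule is
$$\widehat{\mathcal I}_r(Q)=\big\{\nu:\ \nu(c)\le\widehat\Gamma_c+3\varepsilon_1\ \text{ for all }c\in\mathcal N\big\}. \tag{9}$$

Theorem 2 holds for every input close to $P_S$. It therefore applies in large samples to any $d$-consistent estimate of $P_S$, such as the empirical law when the covariates take finitely many values.

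## 6 Examples

**Nonlinear outcomes with interactions.** Let the law of $X$ be arbitrary, and let
$$Z=\sum_{|F|\le D}h_F(X_F)\in\mathbb R^p,\qquad Y^{(a)}=\psi_a(Z),$$
where the $h_F$ are unknown and the $\psi_a:\mathbb R^p\to[-1,1]$ are unknown and $1$-Lipschitz. Write $\partial_GZ=\sum_{F\supseteq G}h_F$.

**Proposition 5.** *Suppose that $\sum_G\|\partial_GZ\|^2\le K^2$, and that $\sum_{G\ni i}\|\partial_GZ\|^2\le\tau^2$ for every $i$. There is $M=M(t_0,\delta,p,D,K)$ such that the bridge condition of Theorem 3 holds whenever $2^k\tau\le\delta/3$.*

Thus the joint law of the potential outcomes is recovered as $\tau\to0$, under any assignment mechanism with strict overlap and with $\rho$ unknown. Case 1 of Section 3 follows on approximating the sign by a Lipschitz function and using the central limit theorem.

**The restriction on $t$.** Theorem 2 fails for $t>\rho$. In a randomized trial with uniform $\pm1$ outcomes, let the $X_i$ be Shamir (1979) shares of $(Y^{(0)},Y^{(1)})$ with threshold $\lceil\theta N\rceil$, where $\rho<\theta<t$. The outcomes have asymptotically exact bridges at every rate above $\theta$. By (14) below, the oracle set shrinks to a point as $N\to\infty$ and $\zeta\to0$. But with probability tending to one, $P_S$ is the same whether $Y^{(1)}=Y^{(0)}$ or $Y^{(1)}=-Y^{(0)}$.

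## 7 Conclusion

We have determined what random recording of covariates reveals about the joint law of potential outcomes, and hence about the VTE and all higher moments. One study attains the bounds of an oracle who sees all studies and the full covariate law.

These are identification results, and they have limits. The constants do not depend on $N$, but they are far too large for direct use. We give no sample size guarantee that is uniform in $N$. Sharpness holds in the sense stated after Theorem 2, which leaves out the endpoint $t=\rho$. Random recording is itself a substantive assumption, most credible when enforced by design. Practical estimators for structured subclasses are a natural next step.

## Appendix A: Theoretical Results

### A.1 Proof of Theorem 1

Let $K_\varepsilon$ be the largest size of an $\varepsilon$-separated set of laws on $[-1,1]^2$. It is finite by compactness. For each $B\subseteq J$, take a maximal $\varepsilon$-separated subset of $\mathcal I_{t,\zeta}(P;J,B)$. Let $P^{B,1},\dots,P^{B,K_\varepsilon}$ be laws as in Definition 2 that generate it, with repetitions allowed.

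With probability at least $1-2^{|J|}K_\varepsilon\alpha$, the event of Definition 1 holds for all these laws. Given $S\cap J=B$, the set $S$ is distributed as $T_{J,B}$. By Markov's inequality, with probability at least $1-K_\varepsilon\zeta/\zeta_0$, we have $d(P_S,P_S^{S\cap J,j})\le\zeta_0$ for all $j$. On both events, $\mathcal R(P_S)$ contains the separated subset chosen for $B=S\cap J$. ∎

### A.2 Proofs of Propositions 1 and 2

We use two elementary facts.

**(F1)** Let $W$ have independent inclusions with probabilities at most $s$. If $f$ is a random $\mathcal F_W$-measurable function with $|f|\le M$, then $\mathbb Ef\in\mathcal B(s,M)$. To see this, enlarge $W$ to $T\sim s$ and set $b_T=\mathbb E[f\mid T]$. In particular, the convex symmetric sets $\mathcal B(s,M)$ increase with $s$ and $M$.

**(F2)** For a set $W$ with independent inclusion probabilities $w_i$, the functions
$$\chi_G(W)=\prod_{i\in G}\frac{\mathbf 1\{i\in W\}-w_i}{\sqrt{w_i(1-w_i)}}$$
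form an orthonormal basis. We call $|G|$ the *level*. Suppose that $W\subseteq T$, with independence across indices, and that $T$ has inclusion probabilities $t_i$. A one-coordinate computation gives
$$\mathbb E[\chi_G(W)\mid T]=\chi_G(T)\prod_{i\in G}\gamma_i,\qquad \gamma_i^2=\frac{w_i(1-t_i)}{t_i(1-w_i)}\le\frac{w_i}{t_i}.$$
The right side is zero if $t_i=1$ for some $i\in G$.

**Lemma 1.** *Let $0<s<s'<1$ and $M,\delta>0$. There are $D\ge1$ and $u_*>0$ such that the following holds for all $u_1,\dots,u_D\in(0,u_*]$ and all $v\in\mathcal B(s,M)$. Given independent $T\sim s'$, $V_j\sim u_j$ and $T'_j\sim s'$, there are random functions $f_0,\dots,f_D$ such that:*

1. *$f_j$ depends only on $T$ and $(V_i,T'_i)_{i\le j}$, and its average over $(V_j,T_j')$ is $f_{j-1}$;*
2. *$f_D$ is $\mathcal F_{T\cup V_1\cup\dots\cup V_D}$-measurable and is bounded in terms of $s,s',M,\delta,u_1,\dots,u_D$;*
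3. *$\mathbb E\|f_0-v\|^2\le\delta^2$;*
4. *$\mathbb E\|f_j\|^2\le c_j^2/u_j$ for $j\ge1$, where $c_j$ depends only on $s,s',M,\delta$ and $u_1,\dots,u_{j-1}$.*

*Proof.* Let $(b_W)$ be a bridge for $v$. Couple $W\sim s$ with $T\sim s'$ so that $W\subseteq T$, and put $b(T)=\mathbb E[b_W\mid T]$. This function is $\mathcal F_T$-measurable, is bounded by $M$, and has mean $v$. By (F2), its level-$n$ part has root mean square norm at most $M\gamma^n$, where $\gamma=\gamma(s,s')<1$.

The measure with mass $\gamma^{2n}$ at each integer $n\ge0$ has an exponential moment, so polynomials are dense in its $L^2$ space. Approximating the indicator of $0$ and normalizing gives a polynomial $\prod_{j=1}^D(1-a_jn)$ with
$$M^2\sum_{n\ge1}\gamma^{2n}\prod_{j=1}^D|1-a_jn|^2<\delta^2. \tag{10}$$
Replacing each $a_j$ by its real part does not increase the sum, so we take the $a_j$ real.

For a function $\phi$ of a set, define
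$$(\sigma_j\phi)(T)=\phi\big((T\setminus V_j)\cup(T_j'\cap V_j)\big),\qquad \mathsf G_j=I-\frac{a_j}{u_j}(I-\sigma_j).$$
The average of $\sigma_j$ multiplies level $n$ by $(1-u_j)^n$. So the average $\bar{\mathsf G}_j$ multiplies it by
$$1-a_j\frac{1-(1-u_j)^n}{u_j}.$$
This factor is at most $1+|a_j|n$ in absolute value and tends to $1-a_jn$ as $u_j\to0$. Set
$$f_j=\big(\mathsf G_1\cdots\mathsf G_j\,\bar{\mathsf G}_{j+1}\cdots\bar{\mathsf G}_D\,b\big)(T).$$

Property 1 follows from linearity. For property 2, $f_D$ is a linear combination of values of $b$ at subsets of $T\cup V_1\cup\dots\cup V_D$, and it is bounded by $M\prod_j(1+2|a_j|/u_j)$. Property 3 follows from (10) and dominated convergence if $u_*$ is small.

For property 4, let $\phi=\bar{\mathsf G}_{j+1}\cdots\bar{\mathsf G}_Db$, with level parts $\phi_n$. Geometric decay gives $\sum_n(1+n)\mathbb E\|\phi_n\|^2\le c^2$, with $c$ independent of all the $u_i$. Hence
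$$\mathbb E\|\phi-\sigma_j\phi\|^2=2\sum_n\big(1-(1-u_j)^n\big)\mathbb E\|\phi_n\|^2\le2u_jc^2 .$$
So $\mathsf G_j\phi$ has root mean square norm at most $c(1+|a_j|\sqrt{2/u_j})$. Resampling preserves the law of $T$. Each further factor $\mathsf G_i$, $i<j$, therefore multiplies this norm by at most $1+2|a_i|/u_i$. ∎

**Proof of Proposition 1.** By the Weierstrass theorem and linearity, it suffices to treat a product $v_1\cdots v_p$. Take $s''\in(s,s')$. Apply Lemma 1 to each $v_i$, with accuracy $\delta_i$, a common set $T\sim s''$, and otherwise independent sets. Choose the rates of all the sets $V$ to have sum at most $s'-s''$.

Let $M_i$ bound the resulting function $f_D^i$, and hence also $f_0^i$. Telescoping gives
$$\mathbb E\Big\|\prod_if_0^i-\prod_iv_i\Big\|\le\sum_iM_1\cdots M_{i-1}\,\delta_i\,M^{p-i}.$$
We choose $\delta_i$ after $M_1,\dots,M_{i-1}$, so that the sum is at most $\delta$. By conditional independence given $T$, we have $\mathbb E\prod_if_0^i=\mathbb E\prod_if_D^i$. By (F1), this function belongs to $\mathcal B(s',\prod_iM_i)$. ∎

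**Proof of Proposition 2.** Let $\Lambda$ be a random operator with $0\le\Lambda\le I$, let $\mathsf K=\mathbb E\Lambda$, and let $f$ be a random vector. We claim that
$$\|(I-p_m(\mathsf K))\,\mathbb Ef\|\le\mathbb E\|(I-\Lambda)f\|+m^{-1}(\mathbb E\|f\|^2)^{1/2}. \tag{11}$$
Take a unit vector $x$ and put $y=(I-p_m(\mathsf K))x$. By (3), $\|y\|\le1$ and $\langle y,\mathsf Ky\rangle\le m^{-2}$. Cauchy–Schwarz gives
$$|\mathbb E\langle y,\Lambda f\rangle|\le\langle y,\mathsf Ky\rangle^{1/2}\,(\mathbb E\langle f,\Lambda f\rangle)^{1/2}.$$
Writing $f=\Lambda f+(I-\Lambda)f$ proves (11).

Apply Lemma 1 with accuracy $\delta/2$, and let
$$e_j=\mathbb E\big\|\big(I-\Pi_j(T\cup V_1\cup\dots\cup V_j)\big)f_j\big\| .$$
Property 2 gives $e_D=0$. Applying (11) conditionally on $T$ and the first $j-1$ pairs gives
$$e_{j-1}\le e_j+\frac{c_j}{m_j\sqrt{u_j}}.$$
Take $m_j=\lceil2Dc_j/(\delta\sqrt{u_j})\rceil$. Then $e_0\le\delta/2$, and property 3 yields the required accuracy.

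For fixed $u_1,\dots,u_{j-1}$, the term $u_jm_1\cdots m_j$ is $O(\sqrt{u_j})$. Choose $u_1,\dots,u_{D+1}$ in this order, making each term of the cost at most $\beta/(D+1)$. ∎

### A.3 Proof of Proposition 3

Let $\lambda\in(0,1)$ be small. Put $H=\lceil\lambda^{-2}\rceil$ and $\lambda'=\lambda^2/(1+2|\mathcal O|^{1/2})$. Starting from $t_1$, choose rates
$$t_h<t_h'<s_h<s_h'<t_{h+1}\le\bar\rho\qquad(1\le h\le H).$$
We construct increasing classes $\mathcal B_h=\mathcal B(t_h,M_h)$, with $M_1=1$.

*Construction.* Given $M_h$, consider all functions $g=\operatorname{proj}_{\mathcal Q}(v)$ with $v\in\mathcal B_h^{\mathcal O}$, where the Euclidean projection is taken pointwise. Let $\mathfrak m$ range over the monomials in $g$ of degree at most $m$.

By Proposition 1, all these monomials are within $\lambda'$ of some $\mathcal B(t_h',M_h')$. Proposition 2 gives an amplifier $\Pi^h$ of cost at most $(s_h'-s_h)/m$ with
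$$\mathbb E_{T\sim s_h}\|\Pi^h(T)\mathfrak m-\mathfrak m\|\le2\lambda' .$$
By the expansion of $\Pi^h$, (F1) and convexity, there is $M_h''\ge M_h$ such that
$$\mathbb E_T\Pi^h(T)w\in\mathcal B(s_h',M_h'')\qquad\text{whenever }|w|\le1 .$$
Use Proposition 1 again to choose $M_{h+1}\ge M_h''$ such that all functions $g_o+\lambda\mathfrak mz$, with $z\in\mathcal B(s_h',M_h'')$, are within $\lambda'$ of $\mathcal B_{h+1}$. None of these choices depends on $P$ or the view.

*Near orthogonality.* Now fix $P$ and a view. Let
$$d_h=\inf\{\|q-v\|^2:v\in\mathcal B_h^{\mathcal O}\},$$
so that $1\ge d_1\ge\dots\ge d_{H+1}\ge0$. Let $g=g^h$ be the projection of a near minimizer. Since $q$ takes values in $\mathcal Q$, we can arrange that $\|q-g\|^2\le d_h+\lambda'$.

Take $z\in\mathcal B(s_h',M_h'')$ with $\|z\|\le1$, and add $\lambda\mathfrak mz$ to coordinate $o$ of $g$. The result $g'$ is within $|\mathcal O|^{1/2}\lambda'$ of $\mathcal B_{h+1}^{\mathcal O}$. Therefore
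$$d_{h+1}-2|\mathcal O|^{1/2}\lambda'\le\|q-g'\|^2\le d_h+\lambda'-2\lambda\langle q_o-g_o,\mathfrak mz\rangle+\lambda^2 .$$
The same holds for $-z$, so
$$|\langle q_o-g_o,\mathfrak mz\rangle|\le\lambda_h:=\lambda+\frac{d_h-d_{h+1}}{2\lambda}. \tag{12}$$
The average of the $\lambda_h$ is at most $2\lambda$. Taking $z=1$ gives (5), and taking $\mathfrak m=1$ gives (6), both with the bound $\lambda_h$.

*Moments.* Write $\Pi=\Pi^h(T)$. Put $w=(q_o-g_o)\mathfrak m$ and $z=\mathbb E_T\Pi w$. Then $|w|\le1$ and $\|z\|\le1$. Since $\Pi^2\le\Pi$, inequality (12) gives
$$\mathbb E_T\|\Pi w\|^2\le\langle w,z\rangle\le\lambda_h .$$
If $\mathfrak m$ has degree less than $m$, it follows that
$$\mathbb E_T\|\Pi(q_o\mathfrak m)-g_o\mathfrak m\|\le\sqrt{\lambda_h}+2\lambda' .$$
Both $\Pi$ and multiplication by $q_o$ are contractions. Induction from the right therefore bounds the left side of (4) by $m(\sqrt{\lambda_h}+2\lambda')$.

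Set $\delta_h=\lambda_h+m(\sqrt{\lambda_h}+2\lambda')$. The average of these numbers is at most $2\lambda+m(\sqrt{2\lambda}+2\lambda')$, which is at most $\delta$ for small $\lambda$. ∎

### A.4 Proof of Proposition 4

Regard a chain as a function $\mathsf w(\omega)$ of the patterns. Write $\omega\vee B$ for the result of adding $B$ to $T$.

After averaging over $S$, index $i$ receives the pattern $z\ne0$ with probability $\mathsf p(z)\rho_i/r$. The same law arises if we draw all patterns from $\mathsf p$ and erase those outside $U$. Applying this to the indices outside $J_l$ gives
$$\overline\Phi_l=\mathbb E\big[\Phi(S,S\cap J_l)\mid S\cap J_l\big].$$

Let $\Delta_i(\omega)\in[0,1]$ be the oscillation of $\mathsf w$ when only $\omega_i$ varies. Put
$$\iota_i=\mathbb E\Delta_i,\qquad\hat\iota_i=\mathbb E[\Delta_i\mid S].$$
Constants in this subsection depend only on $t,\bar\rho,\rho_0$ and the form of the chain.

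**Lemma 2.** *The sum $\sum_i\iota_i$ is bounded by a constant.*

*Proof.* Use the representation through $U$, and let $C_j$ denote the sets after erasure. Define
$$\ell_j=\xi_{j-1}\mathsf E_{C_{j-1}}\cdots\xi_1\mathsf E_{C_1}1,\qquad r_j=\xi_j\mathsf E_{C_{j+1}}\cdots\mathsf E_{C_n}\xi_n,\qquad \mathsf D_{ij}=\mathsf E_{C_j\cup\{i\}}-\mathsf E_{C_j}.$$
Each $\mathsf D_{ij}$ is an orthogonal projection.

Suppose that $\omega_i=0$. Changing $\omega_i$ adds $\mathsf D_{ij}$ to some of the factors in (2). Expand the difference into fewer than $2^n$ terms. A term whose first and last $\mathsf D$ factors are in positions $j$ and $j'$ is at most $\|\mathsf D_{ij}\ell_j\|\,\|\mathsf D_{ij'}r_{j'}\|$ in absolute value. This includes $j=j'$, since $\mathsf D_{ij}^2=\mathsf D_{ij}$. Thus, when $\omega_i=0$,
$$\Delta_i\le2^n\sum_j\big(\|\mathsf D_{ij}\ell_j\|^2+\|\mathsf D_{ij}r_j\|^2\big).$$
The variable $\Delta_i$ does not depend on coordinate $i$. Given the rates and the other coordinates, the event $\{i\in U,\ \omega_i=0\}$ has probability at least $\rho_0(1-\bar\rho)$. It therefore suffices to bound $\mathbb E\sum_{i\in U}\|\mathsf D_{ij}x\|^2$ for $x\in\{\ell_j,r_j\}$.

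Condition on everything except the private set $R_j$ and its rate $u'$. This fixes $x$, and $\|x\|\le1$. Differentiating the product measure and using Pythagoras' theorem gives
$$\frac{d}{du'}\,\mathbb E\|\mathsf E_{C_j}x\|^2\ \ge\ \sum_{i\in U}\mathbb E\|\mathsf D_{ij}x\|^2 .$$
Averaging over $u'\in[0,u]$ bounds the right side by $1/u$. ∎

**Lemma 3.** *There is a constant $c_0>0$ such that $\mathbb E\hat\iota_i^{\,2}\le\iota_i^{1+c_0}$.*

*Proof.* We use the general hypercontractivity theorem (O'Donnell, 2014, Chapter 10). Consider a finite product space whose one-coordinate atoms have mass at least $\lambda$. The operator that multiplies level $n$ by $\gamma^n$ is a contraction from $L^p$ to $L^2$ whenever $1<p<2$ and $0\le\gamma\le\sqrt{p-1}\,\lambda^{1/p-1/2}$. For fixed $\lambda>0$ and $\gamma<1$, this condition holds for some $p<2$.

Condition on the rates, and let $W=\{j:\omega_j\ne0\}\subseteq S$. Given $W$, the patterns are independent of $S$. The inclusion probabilities of $W$ lie in $[t\rho_0,\bar\rho]$, and the factors in (F2) satisfy $\gamma_j^2\le\bar\rho/\rho_0<1$. Conditionally on the rates, we therefore have
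$$\big\|\mathbb E[\Delta_i\mid S]\big\|_2\le\big\|\mathbb E[\Delta_i\mid W]\big\|_p\le(\mathbb E\Delta_i)^{1/p}.$$
The rates are independent of $S$. Average over them using the inequalities of Minkowski and Jensen, and put $c_0=2/p-1$. ∎

**Lemma 4.** *There is a function $\varphi(L)\to0$ such that, for every $\omega$ and all $B_0\subseteq\dots\subseteq B_L$,*
$$\frac1L\sum_{l<L}|\mathsf w(\omega\vee B_{l+1})-\mathsf w(\omega\vee B_l)|\le\varphi(L).$$

*Proof.* We prove the corresponding norm bound for the vector in (2), by induction on the number of projections. With no projections the vector is constant in $l$.

Suppose that $\|x_l\|\le1$ and $\sum_l\|x_{l+1}-x_l\|\le L\varphi(L)$. Multiplication by $\xi_j$ preserves these bounds. Let $\mathsf E_l$ be increasing orthogonal projections. Cut the indices into blocks of length $b$, and let $l^*$ be the first index of the block containing $l$. Then
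$$\|\mathsf E_{l+1}x_{l+1}-\mathsf E_lx_l\|\le\|x_{l+1}-x_l\|+\|x_l-x_{l^*}\|+\|(\mathsf E_{l+1}-\mathsf E_l)x_{l^*}\| .$$
By orthogonality, the last terms sum to at most $\sqrt b$ in each block. The average over $l$ is thus at most
$$(1+b)\varphi(L)+\lceil L/b\rceil\sqrt b/L .$$
This tends to zero if $b$ grows slowly enough with $L$. ∎

**Completion of the proof.** Order the indices by the sum of $\iota_i$ over the given chains. Let $J_l$ consist of the $n_l$ largest, or of all indices if $N<n_l$. By Lemmas 2 and 3, for each chain,
$$Z_l^2:=\sum_{i\notin J_l}\hat\iota_i^{\,2}\qquad\text{satisfies}\qquad\mathbb EZ_l^2\le\text{const}\cdot n_l^{-c_0}.$$
Choose $L$ so that $2\varphi(L)+2\varphi(2L)\le\delta/2$ for every chain. Then choose $0=n_0<n_1<\dots<n_{L+1}$ recursively, so that
$$(n_l+1)\,t^{-2n_l}\,\|Z_{l+1}\|_2\le\delta/4 .$$
These choices do not depend on $N$, $P$, $r$ or the $\rho_i$.

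Let $B\subseteq S$ and $i\notin B$. Given $S$, the rates and the patterns outside $B$, the event $B\subseteq T$ has probability at least $t^{|B|}$. On this event $\Delta_i(\omega)=\Delta_i(\omega\vee B)$, and the latter does not depend on the patterns in $B$. Hence $\mathbb E[\Delta_i(\omega\vee B)\mid S]\le t^{-|B|}\hat\iota_i$. It follows that
$$|\Phi(S,B\cup\{i\})-\Phi(S,B)|\le t^{-|B|}\hat\iota_i,\qquad|\Phi(S\cup\{i\},B)-\Phi(S\setminus\{i\},B)|\le t^{-|B|}\hat\iota_i. \tag{13}$$

Put $B_l=S\cap J_l$ and $\Phi_l=\Phi(S,B_l)$. The Efron–Stein inequality and the second bound in (13) give
$$\mathbb E\big|\Phi_{l-1}-\mathbb E[\Phi_{l-1}\mid B_l]\big|\le t^{-n_{l-1}}\|Z_l\|_2\le\delta/4 .$$
Thus $\mathbb E|\Phi_l-\overline\Phi_l|\le2\,\mathbb E|\Phi_l-\Phi_{l-1}|+\delta/4$. By Lemma 4, the average of this over $l$ is at most $2\varphi(L)+\delta/4$.

It remains to compare $\widehat\Phi_l$ with $\Phi_l$. In (7), take $B=B_l$ for an upper bound and $B'=B_l$ for a lower bound. This shows that
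$$|\widehat\Phi_l-\Phi_l|\le\max_{B'\subseteq S,\ |B'|\le n_l}|\Phi(S,B_l\cup B')-\Phi_l| .$$
Let $B'_l$ attain the maximum, and put $B_l^+=B_l\cup(B_l'\cap J_{l+1})$. Add the remaining elements of $B_l'$ one at a time. The first bound in (13) gives
$$|\widehat\Phi_l-\Phi_l|\le|\Phi(S,B_l^+)-\Phi(S,B_l)|+n_lt^{-2n_l}Z_{l+1}.$$
Given $S$, the sets $B_1\subseteq B_1^+\subseteq B_2\subseteq\dots\subseteq B_{L+1}$ are fixed and increasing. By Lemma 4, the average of $\mathbb E|\widehat\Phi_l-\Phi_l|$ is at most $2\varphi(2L)+\delta/4$. Adding the two bounds proves the proposition. ∎

### A.5 Proof of Theorem 2

*Stability.* Let $\tilde Q,\tilde Q'$ be the rounded versions of two input laws. Linear interpolation of test functions shows that their total variation norm satisfies
$$\|\tilde Q-\tilde Q'\|_1\le(2/\vartheta)\,d(Q,Q').$$
Let $0\le f\le1$. Let $f_1,f_2\in[0,1]$ be its conditional expectations given $X_C$ under $\tilde Q$ and $\tilde Q'$, and put $\sigma=\operatorname{sign}(f_1-f_2)$. Then
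$$\int|f_1-f_2|\,d\tilde Q=\int\sigma(f-f_2)\,d(\tilde Q-\tilde Q')\le\|\tilde Q-\tilde Q'\|_1 .$$
Telescoping in $L^1(\tilde Q)$ shows that a chain of length $n$ changes by at most $(n+1)\|\tilde Q-\tilde Q'\|_1$. Averages, minima and maxima preserve this bound. So each $\widehat\Gamma_c$ is Lipschitz in $d$, with a constant independent of $N$.

*Constants.* Put $\beta=\frac12\big(\zeta/(2|\mathcal O|)\big)^2$. Choose $\kappa\in(0,1)$ with
$$\frac t{1-\kappa}\le t_1,\qquad\frac{t\kappa}{(1-\kappa)(1-t)}\le\beta^2 .$$
This choice does not involve $\alpha$. Let $m$ bound the degrees of the $G_c$. Let $K_0\ge1$ bound the sum of the absolute coefficients of each $u_c$, over all its coordinates. Put $\delta_*=\min\{\beta,\varepsilon_1/(2K_0)\}$.

Apply Proposition 3 with $\delta=\alpha\delta_*/2$. Then apply Proposition 4 to all the chains that occur in (4), for all $h$ at once. Take its accuracy, and then $\zeta_0$, small enough for the following to hold with probability at least $1-\alpha/2$. For every $Q$ with $d(Q,P_S)\le\zeta_0$, replacing all the $\widehat\Phi_l$ by $\overline\Phi_l$ changes each $\widehat\Gamma_c$ by at most $\varepsilon_1/2$. This is possible by Markov's inequality and stability. Set $k=n_L$ and $J=J_l$.

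Let $g^U$ and $\delta^U$ be the score and error with index $h$ in the view $(U\setminus J,S\cap J)$. This view is independent of $h$, so $\mathbb E\delta^U\le\alpha\delta_*/2$. Hence $\mathbb E_U\delta^U\le\delta_*$ with probability at least $1-\alpha/2$. We work on the intersection of the two events. By (4) and (5),
$$\big|\widehat\Gamma_c-\mathbb E_U\mathbb E\,G_c(g^U)\big|\le\varepsilon_1,\qquad\big|\mathbb E_U\mathbb E\,[u_c(g^U)\cdot(q-g^U)]\big|\le\varepsilon_1 .$$

*Validity.* Under $\tilde P$, the conditional law of $(A,Y^{(0)},Y^{(1)})$ given $X$ lies in $\mathcal C$. So (1) and (8) give
$$\nu_P(c)\le\mathbb E\,\Gamma_c(q)+\varepsilon_1\le\mathbb E_U\mathbb E\,[u_c(g^U)\cdot q]+\varepsilon_1\le\widehat\Gamma_c+3\varepsilon_1 .$$
Thus $\nu_P$ belongs to the set (9).

*Sharpness.* Fix $c\in\mathcal N$, and let $\pi_c(p)$ be a measurable maximizer in the definition of $\Gamma_c(p)$. Define $P'$ by $P'^X=P^X$ and the conditional law $\mathbb E_U\pi_c(g^U(X))$. By convexity, $P'\in\mathcal M$. Under $P'$, the conditional law of $O$ is $\bar g=\mathbb E_Ug^U$. By (8),
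$$\nu_{P'}(c)=\mathbb E_U\mathbb E\,\Gamma_c(g^U)\ge\widehat\Gamma_c-2\varepsilon_1 .$$

We check that $P'$ is admissible in Definition 2. Let $B=S\cap J$ and $w_o=q_o-\bar g_o$. Put $b_T=\mathsf E_{T_{J,B}}w_o$ and $v=\mathbb E_{T\sim t}b_T$.

Realize $T$ as $T'\cap U$, where $T'$ is independent of $U$ and has inclusion probabilities $tr/\rho_i\le t_1$. By (F1), the function $v^U=\mathbb E[b_T\mid U]$ belongs to $\mathcal B(t_1,1)$ in the view $(U\setminus J,B)$. By (F2) and the choice of $\kappa$, we have $\mathbb E_U\|v^U-v\|^2\le\beta^2$. Hence (6) gives
$$\mathbb E_T\|\mathsf E_{T_{J,B}}w_o\|^2=\langle w_o,v\rangle=\mathbb E_U\langle q_o-g_o^U,v\rangle\le\mathbb E_U\delta^U+\beta\le2\beta .$$
Summing over $o$, we obtain
$$\mathbb E_T\,d\big(\tilde P_{T_{J,B}},P'_{T_{J,B}}\big)\le|\mathcal O|\sqrt{2\beta}=\zeta/2 .$$
Together with (1), this puts $\nu_{P'}$ in $\mathcal I:=\mathcal I_{t,\zeta}(P;J,B)$.

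Every $\nu$ in (9) therefore satisfies $\nu(c)\le\sup_{\nu'\in\mathcal I}\nu'(c)+5\varepsilon_1$ for all $c\in\mathcal N$. The same holds with $7\varepsilon_1=\varepsilon$ for every $1$-Lipschitz $c$ that vanishes at the origin. These functions form a compact convex set, and $\mathcal I$ is convex. Kantorovich–Rubinstein duality and the minimax theorem give
$$\inf_{\nu'\in\mathcal I}W_1(\nu,\nu')=\sup_c\inf_{\nu'\in\mathcal I}\big(\nu(c)-\nu'(c)\big)\le\varepsilon .\qquad∎$$

### A.6 Proof of Theorem 3

Fix $t\in(t_0,\rho_0)$, a set $J$ with $|J|\le k$, and $a\in\{0,1\}$. Let $v$ be $v_a$ clipped to $[-1,1]$. Apply Proposition 1 in the view $([N]\setminus J,\emptyset)$. The functions $v$ and $v^2$ are within $\delta^2/6$ of some $z_1,z_2\in\mathcal B(t,M')$, where $M'\ge1$ does not depend on $k$. Put $\zeta=\delta^2/(4M')$.

The function $\mathbf 1\{A=a\}(Y^2-2Yz_1+z_2)$ is an average over $T\sim t$ of functions of $(X_{T\setminus J},A,Y)$. Each of them is bounded by $4M'$ and is $4M'$-Lipschitz in $Y$. Let $P'$ be admissible in Definition 2, for any $B\subseteq J$. Since $P'^X=P^X$,
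$$\mathbb E_{P'}\big[\mathbf 1\{A=a\}(Y-v)^2\big]\le\mathbb E_P\big[\mathbf 1\{A=a\}(Y-v)^2\big]+\delta^2+4M'\zeta\le3\delta^2 .$$
Assumption 1 then gives $\mathbb E_{P'}(Y^{(a)}-v)^2\le3\delta^2/\eta$. Coupling $P$ and $P'$ through $X$ yields
$$W_1(\nu_P,\nu_{P'})\le2\big(\delta+\delta\sqrt{3/\eta}\big)\le6\delta/\sqrt\eta. \tag{14}$$

Apply Theorem 2 with this $\zeta$ and with $\varepsilon=\delta$, which fixes $\kappa$. Consider the finite grid of values $r=(1-\kappa)^j\ge\rho_0$, $j\ge0$. Take $\alpha$ to be $\delta$ divided by the size of the grid, which fixes $k$.

Scan the grid downward from $r=1$. Stop at the first nonempty set $\widehat{\mathcal I}_r(P_S)$ of diameter at most $14\delta/\sqrt\eta$, and output any of its elements. If there is no such set, output an arbitrary law.

With probability at least $1-\delta$, the conclusions of Theorem 2 hold at every grid point $r\ge\rho$. The smallest of these points satisfies $\rho\ge(1-\kappa)r$. By sharpness and (14), its set lies within $7\delta/\sqrt\eta$ of $\nu_P$. So the scan stops at some $r\ge\rho$. By validity, the set at which it stops contains $\nu_P$. ∎

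### A.7 Proof of Proposition 5

Let $T\sim s=t_0/2$, and put $z_i=\mathbf 1\{i\in T\setminus J\}/s-1$. Consider the Horvitz–Thompson estimator
$$\hat Z=\sum_{F\subseteq T\setminus J}s^{-|F|}h_F=\sum_G\Big(\prod_{i\in G}z_i\Big)\partial_GZ .$$
We have $z_i=-1$ on $J$. The other $z_i$ are independent and centered, with variance at most $1/s$. Grouping the terms by $G\cap J$ gives
$$\|\mathbb E_T\hat Z-Z\|\le2^k\tau\le\delta/3,\qquad(\mathbb E_T\|\hat Z\|^2)^{1/2}\le s^{-D/2}(K+2^k\tau)\le s^{-D/2}(K+1).$$

Clip each coordinate of $\hat Z$ at $\pm M_0$, and let $v$ be the average of the result over $T$. Then $v\in\mathcal B(s,M_0)^p$, with bridges that do not use $X_J$, and
$$\|v-\mathbb E_T\hat Z\|_{L^1}\le s^{-D}(K+1)^2/M_0 .$$
Since $|\psi_a(x)-\psi_a(x')|^2\le2|x-x'|$, a large enough $M_0$ gives $\|\psi_a(v)-Y^{(a)}\|\le2\delta/3$.

The admissible functions $\psi_a$ have a finite $\delta/6$-net on $[-M_0,M_0]^p$. Apply Proposition 1 to each member of the net, with accuracy $\delta/6$, in the view $([N]\setminus J,\emptyset)$. This puts $\psi_a(v)$ within $\delta/3$ of $\mathcal B(t_0,M)$, where $M$ depends only on $t_0,\delta,p,D$ and $K$. ∎
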